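# THE LEAST TRIMMED SQUARES

Claude

*Autonomous unpublished manuscript*

## A Sharp Logarithmic Threshold for Strong Consistency

We study the least trimmed squares with a fixed trimming proportion, nonrandom regressors of fixed dimension $p$, and i.i.d. errors with a continuous, symmetric and strictly unimodal density. The estimator is proved to be strongly consistent whenever a truncated measure of the information in the design eventually exceeds $(\gamma+\varepsilon)\log n$. The constant $\gamma$ is explicit and equals $2\sigma^2$ for normal errors. It cannot be lowered: for every $p\ge2$ we construct a design with information at least $(\gamma-o(1))\log n$ for which the estimator almost surely fails to converge to the true value, even if it is restricted to a compact neighbourhood of that value. Hence the Lai–Robbins–Wei theorem on least squares does not extend to the least trimmed squares.

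*Keywords:* robust regression, least trimmed squares, strong consistency, fixed design, counterexample

*AMS Subject Classification:* 62J05, 62F35, 62F12

## INTRODUCTION AND NOTATIONS

Since Rousseeuw [11] proposed *the least trimmed squares*, their consistency has been established in several frameworks. Víšek [13] treated nonrandom regressors and proved convergence in probability for the estimator restricted to a compact set. He assumed that $Q_n=n^{-1}\sum_{i\le n}x_ix_i^{\mathrm T}$ has a regular limit, that the regressors have bounded empirical fourth moments, and that the empirical distributions of their projections converge. He argued that the first condition alone need not suffice, and he regarded the choice of the compact set as immaterial. Čížek [2] and Zuo [15] dealt with random regressors, the latter obtaining almost sure convergence. Davies [4] studied the related S-estimators for fixed designs. In all these settings a positive fraction of the observations is informative about each direction of the parameter space.

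*The ordinary least squares* need far less. For centred i.i.d. errors with finite variance they are strongly consistent as soon as the smallest eigenvalue of $nQ_n$ tends to infinity (Lai, Robbins and Wei [8]). For M-estimators with a convex loss see Wang and Hu [14] and the references given there. We ask how far the theorem of [13] can be moved towards that of [8]. To state the answer we need some notations.

We consider the model
$$Y_i=x_i^{\mathrm T}\beta^0+e_i,\qquad i=1,2,\dots,\tag{1}$$
where the *design* $\{x_i\}_{i=1}^\infty$ is a nonrandom sequence in $R^p$. Its members are called *rows*. Fix $\alpha\in(0,1)$ and let $h_n$ be the integer part of $(1-\alpha)n$. Put $r_i(\beta)=Y_i-x_i^{\mathrm T}\beta$, and let $S_n(\beta)$ be the sum of the $h_n$ smallest numbers among $r_1^2(\beta),\dots,r_n^2(\beta)$.

**Definition 1.** Let $\mathcal K$ be either $R^p$ or a compact set containing $\beta^0$ in its interior. Any minimizer $\hat\beta_n$ of $S_n$ over $\mathcal K$ is called *the least trimmed squares*.

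Minimizers exist in both cases (for $R^p$ see [13], Assertion 1). All our statements hold for every choice among them.

**Assumptions $\mathcal E$.** The errors $e_i$ are independent and identically distributed. Their density $f$ is continuous, symmetric and strictly decreasing on $[0,\infty)$.

These assumptions are weaker than those placed on the errors in Assumptions $\mathcal A$ of [13], and they are in force throughout. Define $u$ by $P(|e_1|>u)=\alpha$ and put
$$\rho_t(z)=\min\{z^2,t^2\},\qquad \ell_t(z,a)=\rho_t(z-a)-\rho_t(z),\qquad g(a)=\mathsf E\,\ell_u(e_1,a).\tag{2}$$
Thus $g(a)$ is the mean cost of missing one observation by $a$. It never exceeds $g_\infty=\mathsf E(u^2-e_1^2)_+$.

**Definition 2.** The *threshold* is
$$\gamma=\inf\big\{c>0:\ \mathsf E\exp\{-\ell_u(e_1,a)/c\}\le1\ \text{ for all }a\in R\big\}.\tag{3}$$
The *information* at distance $\delta$ and the *index* of the design are
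$$J_n(\delta)=\min_{\|\theta\|=\delta}\sum_{i=1}^ng(x_i^{\mathrm T}\theta),\qquad \mathcal I=\sup_{\delta>0}\ \liminf_{n\to\infty}\frac{J_n(\delta)}{\log n}.\tag{4}$$

Under Assumptions $\mathcal E$ we prove the following.

- If $\mathcal I>\gamma$, then $\hat\beta_n\to\beta^0$ almost surely (Theorem 1). In particular, convergence of $Q_n$ to a regular matrix is sufficient by itself (Corollary 1).
- For every $p\ge2$ there is a design with $\mathcal I=\gamma$ for which $\limsup\|\hat\beta_n-\beta^0\|$ is almost surely at least the distance from $\beta^0$ to the complement of $\mathcal K$ (Theorem 2).
- For $p=1$ the threshold is again sharp if $\mathcal K=R$, whereas for compact $\mathcal K$ the condition $\sum x_i^2=\infty$ suffices (Theorem 3).

**Remark 1.** Constants of the type (3) govern the largest segment sums of a random walk, see Erdős and Rényi [5] and Karlin and Dembo [6]. Our examples use such segments. A logarithmic condition is also known for least squares when the regressors are chosen adaptively (Lai and Wei [9]). Here the design is fixed in advance, and it is the trimming that selects observations according to their errors.

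In the lemmas and proofs we translate $\mathcal K$ so that $\beta^0=0$. We write $d(a)=\min\{1,a^2\}$ and, for a finite set $I$ of indices,
$$L_I(\beta,t)=\sum_{i\in I}\ell_t(e_i,x_i^{\mathrm T}\beta),\qquad G_I(\beta)=\sum_{i\in I}g(x_i^{\mathrm T}\beta).$$
For $I=\{1,\dots,n\}$ we write $L_n$ and $G_n$. The $h_n$th smallest absolute residual is denoted by $t_n(\beta)$. The positive constants $c$ and $C$ may change from line to line. In the lemmas they never depend on the design or on the number of observations.

## STRONG CONSISTENCY ABOVE THE THRESHOLD

The proof has two parts. First we show that, for any design, random fluctuations can lower the objective function by at most about $\gamma\log n$. If $\mathcal I>\gamma$, this makes the estimator bounded. It does not yet give consistency, because $J_n(\delta)$ may be far below $\gamma\log n$ for small $\delta$. In the second part we therefore compare a false value of $\beta$ with a point near $\beta^0$ which profits from the same fluctuations.

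We begin with a standard property of trimmed sums.

**Assertion 1.** For all $\beta,\beta'$ and for $t=t_n(\beta')$,
$$S_n(\beta)-S_n(\beta')\ge L_n(\beta,t)-L_n(\beta',t).\tag{5}$$
In particular $L_n(\hat\beta_n,t_n(0))\le0$.

*Proof.* For every $t$ we have $\sum_{i\le n}\rho_t(r_i(\beta))\le S_n(\beta)+(n-h_n)t^2$, with equality for $t=t_n(\beta)$. □

**Lemma 1.** (i) The function $g$ is even and increases on $[0,\infty)$ to $g_\infty$. For all $a,b,z$ and $0<t\le2u$,
$$\begin{gathered}c\,d(a)\le g(a)\le C\,d(a),\qquad |\ell_t(z,a)-\ell_t(z,b)|^2\le C\,d(a-b),\\ |g(a)-g(b)|^2\le C\,d(a-b)\,[d(a)+d(b)].\end{gathered}\tag{6}$$

(ii) As $t\to u$, we have $\mathsf E\ell_t(e_1,a)/g(a)\to1$ uniformly in $a\ne0$.

(iii) We have $0<\gamma<\infty$. Let either $\kappa=0$ and $0<s<1/\gamma$, or $\kappa=\frac12$ and $s>0$ be sufficiently small. Then there are $c,\eta>0$ such that for all $a$ and $|t-u|\le\eta$
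$$\mathsf E\exp\{-s[\ell_t(e_1,a)-\kappa g(a)]\}\le e^{-cg(a)}.\tag{7}$$

*Proof.* Put $g_t(a)=\mathsf E\ell_t(e_1,a)$. For $a>0$,
$$\tfrac12g_t'(a)=\int_0^tz\,[f(a-z)-f(a+z)]\,\mathrm dz=aP(|e_1-a|\le t)-\int_{t-a}^{t+a}zf(z)\,\mathrm dz .$$
The first expression is positive. The second shows that, as $(a,t)\to(0,u)$,
$$g_t'(a)/(2a)\to\lambda:=1-\alpha-2uf(u)>0 .$$
Hence $g$ is comparable with $d$, and $|g'|\le C\sqrt d$. Since $\rho_t$ is bounded and Lipschitz, (i) follows. The same limit gives (ii) for small $|a|$. For the remaining $a$ we use $|\ell_t-\ell_u|\le|t^2-u^2|$.

For $s\le1$ and $t\le 2u$, Taylor's formula gives $\mathsf Ee^{-s\ell_t(e_1,a)}\le1-sg_t(a)+Cs^2d(a)$. This proves $\gamma<\infty$ and also (7) for $\kappa=\frac12$. Since $\ell_u(e_1,a)$ is negative with positive probability for $a\ne0$, we have $\gamma>0$.

Now let $\psi(s)=\mathsf Ee^{-s\ell_u(e_1,a)}$, so that $\psi(0)=1$ and $\psi(1/\gamma)\le1$. On $[0,1/\gamma]$ we have $\psi''\ge c\,\mathsf E\ell_u^2(e_1,a)\ge c\,d(a)$. Indeed, if $0<a\le u/4$, then $\ell_u(z,a)\ge au/2$ for $z\in[-u/2,-u/4]$, and for larger $a$ we use $\mathsf E\ell_u^2\ge g^2$. Consequently $\psi(s)\le1-c\,d(a)$ for each fixed $s\in(0,1/\gamma)$.

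It remains to replace $u$ by $t$. Both the supremum and the total variation of $\rho_t-\rho_u$ are $\mathcal O(|t-u|)$, and $f$ is bounded. Therefore $\mathsf E|\ell_t-\ell_u|\le C|t-u|\sqrt{d(a)}$. On bounded sets the function $R(y)=e^{-sy}-1+sy$ satisfies $|R(y)-R(y')|\le C(|y|+|y'|)|y-y'|$. Together with (ii) this gives $\mathsf Ee^{-s\ell_t}-\mathsf Ee^{-s\ell_u}=o(1)\,d(a)$ as $t\to u$, uniformly in $a$. This proves (7) for $\kappa=0$. □

**Remark 2.** For $N(0,\sigma^2)$ errors, $\gamma=2\sigma^2$ for every $\alpha$. To see it, take $\sigma=1$ and write
$$\psi(\tfrac12)=\int\big[f(z)e^{\rho_u(z)/2}\big]\,e^{-\rho_u(z-a)/2}\,\mathrm dz .$$
This is a convolution of two even functions which are nonincreasing on $[0,\infty)$. It is therefore largest at $a=0$, where it equals 1. Hence $\gamma\le2$. On the other hand, $\mathsf E\,e_1^2I\{|e_1|\le u\}=\lambda$, so that $\psi(s)=1+\lambda(2s^2-s)a^2+o(a^2)$ as $a\to0$. Hence $\gamma\ge2$.

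**Assertion 2.** For every $\eta\in(0,u)$ there are $\varepsilon>0$ and an almost surely finite random index $\nu$, determined by the errors alone, such that $|t_n(\beta)-u|\le\eta$ whenever $n\ge\nu$ and $G_n(\beta)\le\varepsilon n$.

*Proof.* By the strong law of large numbers there is $b>0$ with the following property. For all large $n$, fewer than $h_n-bn$ of the first $n$ errors satisfy $|e_i|\le u-\eta/2$, and more than $h_n+bn$ satisfy $|e_i|\le u+\eta/2$. At most $G_n(\beta)/g(\eta/2)$ residuals differ from the corresponding errors by more than $\eta/2$. Take $\varepsilon=b\,g(\eta/2)$. □

The next lemma is the reason why our bounds do not depend on the design. Its proof uses a basis of maximal volume, as in Awerbuch and Kleinberg [1]. A related statement about bounded losses is given by Clarkson, Wang and Woodruff [3].

**Lemma 2.** For every finite $I$ and every $M>0$,
$$\sum_{i\in I}\sup\{d(x_i^{\mathrm T}\beta):G_I(\beta)\le M\}\le CM .\tag{8}$$

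*Proof.* It suffices to take the supremum over an arbitrary finite set $B$ of such vectors. Choose in $B$ a basis $\beta^{(1)},\dots,\beta^{(q)}$ of its span with maximal volume. By Cramer's rule, each $\beta\in B$ has coordinates in $[-1,1]$ with respect to this basis. Since $\sqrt d$ is subadditive, $d(x_i^{\mathrm T}\beta)\le p\sum_jd(x_i^{\mathrm T}\beta^{(j)})$. Now sum over $i$ and use (6). □

Put $Z_I=L_I-\mathsf EL_I$ and $T_M=\{\beta:G_I(\beta)\le M\}\times[u/2,2u]$. We equip $T_M$ with the pseudometric $\Delta$ given by
$$\Delta^2\big((\beta,t),(\beta',t')\big)=\sum_{i\in I}\mathsf E\big[\ell_t(e_i,x_i^{\mathrm T}\beta)-\ell_{t'}(e_i,x_i^{\mathrm T}\beta')\big]^2 .$$

**Lemma 3.** The following statements hold uniformly over all designs and all finite $I$.

(i) For each $\varepsilon>0$ the set $T_M$ can be split into at most $C(\varepsilon)$ parts, on each of which $\Delta^2\le\varepsilon M$.

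(ii) For each $\zeta>0$ there is $c>0$ such that $P(\sup_{T_M}|Z_I|>\zeta M)\le e^{-cM}$ for all large $M$.

(iii) For each $\zeta,A>0$ there is $\varepsilon>0$ such that for all large $M$
$$P\Big(\sup\big\{|Z_I(\tau)-Z_I(\tau')|:\ \tau,\tau'\in T_M,\ \Delta^2(\tau,\tau')\le\varepsilon M\big\}>\zeta M\Big)\le e^{-AM}.$$

*Proof.* By Remark A.1 the functions $(x,z)\mapsto\ell_t(z,x^{\mathrm T}\beta)$ form a VC-subgraph class. By (6) and (8), its part indexed by $T_M$ has an envelope whose squares sum over $I$ to at most $CM$. Lemma A.1 now gives (i), and also $\mathsf E\sup_{T_M}|Z_I|\le C\sqrt M$.

The summands are uniformly bounded, so Lemma A.2 applies after rescaling. By continuity the suprema may be taken over countable sets. In (ii) we have $v\le CM$. In (iii) we have $v\le C(\varepsilon M+\sqrt M)$, so the logarithmic factor in Lemma A.2 is as large as we wish when $\varepsilon$ is small and $M$ is large. □

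**Lemma 4.** Let $\gamma'>\gamma$. There are $\eta,c,C>0$ such that for every design, every finite $I$ and every $y>0$
$$P\big(\inf L_I(\beta,t)<-y\big)\le Ce^{-y/\gamma'},\tag{9}$$
$$P\big(\inf\,[L_I(\beta,t)-\tfrac12G_I(\beta)]<-y\big)\le Ce^{-cy}.\tag{10}$$
Both infima are taken over $\beta\in R^p$ and $|t-u|\le\eta$.

*Proof.* Let $\kappa,s,c$ and $\eta\le u/2$ be as in (7), and put $X=L_I-\kappa G_I$. We may assume that $y$ is large. Put $M_j=2^jy$, and divide $R^p$ into the shell $\{G_I\le M_0\}$ and the shells $\{M_j/2<G_I\le M_j\}$, $j\ge1$.

Fix a small $\zeta>0$ and take $\varepsilon$ from Lemma 3(iii) with $A=s$. On the $j$th shell we have $|\mathsf EX|\le CM_j$. By Lemma 3(i), the product of this shell with $[u-\eta,u+\eta]$ can therefore be split into a bounded number of parts, on each of which $\Delta^2\le\varepsilon M_j$ and $\mathsf EX$ varies by at most $\zeta M_j$. Select one point in each part.

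Outside an event of probability $e^{-sM_j}$, the function $X$ varies by at most $2\zeta M_j$ on each part. At a selected point, (7) and Markov's inequality give
$$P\big(X(\beta,t)<-y+2\zeta M_j\big)\le\exp\{-sy+2s\zeta M_j-cG_I(\beta)\}.$$
For $j=0$ this is at most $e^{-s(1-2\zeta)y}$. For $j\ge1$ and $8s\zeta\le c$ it is at most $e^{-sy-cM_j/4}$. Summing over the parts and the shells, we get $P(\inf X<-y)\le Ce^{-s(1-2\zeta)y}$.

For $\kappa=\frac12$ this is (10). For $\kappa=0$ we choose $s$ and $\zeta$ so that $s(1-2\zeta)\ge1/\gamma'$, and we obtain (9). □

The following deterministic lemma supplies the point near $\beta^0$ announced above. Up to some time $m'$ this point has a substantially smaller mean loss than $\beta$, and after $m'$ it has almost the same residuals. It is essential that a bounded number of times $m'$ is enough.

**Lemma 5.** Let $0<\delta<\delta_0$, $0<\gamma_1<\gamma_2$ and $C_0\ge1$. There are $c_0>0$ and $C_1\ge C_0$, and for each sufficiently small $\varepsilon>0$ a number $K(\varepsilon)$, with the following property.

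Suppose that $M>0$ and $J_m(\delta_0)\ge\gamma_2M$. Then there is a set $\mathcal M$ of at most $K(\varepsilon)$ integers such that for every pair $(n,\beta)$ with
$$m\le n<2m,\qquad\delta\le\|\beta\|\le\delta_0,\qquad G_n(\beta)\le C_0M,\qquad G_m(\beta)\le\gamma_1M\tag{11}$$
one can find $m'\in\mathcal M\cap[m,n]$ and $\beta'\in R^p$ with
$$\begin{gathered}\|\beta'\|\le\varepsilon,\qquad G_n(\beta')\le C_1M,\\ G_{m'}(\beta)-G_{m'}(\beta')\ge c_0M,\qquad G_{(m',n]}(\beta-\beta')\le\varepsilon M.\end{gathered}\tag{12}$$

*Proof.* Let $A$ be a large constant, to be fixed independently of $\varepsilon$. Denote by $[a]$ the point of $[-A-1,A+1]$ nearest to $a$. Call $\beta$ and $\tilde\beta$ *close up to $m'$* if
$$\|\beta-\tilde\beta\|\le\varepsilon\qquad\text{and}\qquad\sum_{i\le m'}\big([x_i^{\mathrm T}\beta]-[x_i^{\mathrm T}\tilde\beta]\big)^2\le\varepsilon M .$$
We have $[a]^2\le(A+1)^2d(a)$. Hence, by Lemmas 2 and A.1, any family of pairs (11) with $n\ge m'$ splits into at most $C(\varepsilon)$ classes whose vectors are mutually close up to $m'$.

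We build a tree. Each node consists of a time $m'$ and a nonempty family of pairs with $n\ge m'$. The root consists of $m$ and all pairs (11). At a given node we split the family into classes as above. In each class we choose a *leader* $(n^*,\beta^*)$ with the largest $n^*$. Let $m''$ be the first index in $(m',n^*]$ for which $G_{(m',m'']}(\beta^*)>\varepsilon M$, and put $m''=\infty$ if there is none.

The members of the class with $n<m''$ are assigned the time $m'$ and the vector $\beta'=\beta-\beta^*$. The remaining members, if any, form a child node with the time $m''$.

Consider a node of depth $q$ and a pair $(n,\beta)$ in it. Each of the $q$ leaders on the way from the root has $n^*\ge n$, and therefore $G_n(\beta^*)\le C_0M$. These leaders satisfy $G_I(\beta^*)>\varepsilon M$ on $q$ disjoint intervals $I\subset[1,n]$. Lemma 2 gives $q\varepsilon M\le CC_0M$. Thus both the depth and the branching of the tree are bounded. Every pair is assigned at some node, and we let $\mathcal M$ be the set of the times of all nodes.

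The first and the last inequality in (12) hold by construction. The second follows from (6) and $G_n(\beta^*)\le C_0M$. To prove the third, put
$$a_i=x_i^{\mathrm T}\beta,\qquad\omega=\frac{g_\infty}{g(A)}-1,\qquad V=\sum_{i\le m,\ |a_i|\le A}g(a_i).$$
If $|a_i|\le A$, then $d(x_i^{\mathrm T}\beta')\le([a_i]-[x_i^{\mathrm T}\beta^*])^2$. If $|a_i|>A$, then $g(x_i^{\mathrm T}\beta')\le(1+\omega)g(a_i)$. Hence
$$G_{m'}(\beta)-G_{m'}(\beta')\ge V-\omega C_0M-C\varepsilon M .$$
Moreover, by (6) and (11),
$$\gamma_2M\le G_m\big(\delta_0\beta/\|\beta\|\big)\le(1+\omega)\gamma_1M+C(\delta_0/\delta)^2V .$$
Since $\omega\to0$ as $A\to\infty$, there is $c_0>0$ such that $V\ge3c_0M$ for all large $A$. We fix such an $A$ with $\omega C_0\le c_0$, and we take $\varepsilon$ so small that $C\varepsilon\le c_0$. □

**Theorem 1.** Let Assumptions $\mathcal E$ hold and let $\mathcal K$ be as in Definition 1. If $\mathcal I>\gamma$, then $\hat\beta_n\to\beta^0$ almost surely.

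*Proof.* Choose $\delta_0$ and $\gamma<\gamma'<\gamma''<\gamma_1<\gamma_2$ so that $J_n(\delta_0)\ge\gamma_2\log n$ for large $n$. Fix $\delta\in(0,\delta_0)$. Let $m=2^k$, $M=\log m$ and $m\le n<2m$. The statements below hold almost surely for all large $k$, simultaneously for these $n$.

Put $t=t_n(0)$. Then $t\to u$ and $L_n(\hat\beta_n,t)\le0$. By (10) and the Borel–Cantelli lemma, $G_n(\hat\beta_n)\le C_0M$ for a nonrandom $C_0\geq 1$. Since $\sum_km^{1-\gamma''/\gamma'}<\infty$, inequality (9) gives $L_{(m,n]}(\hat\beta_n,t)\ge-\gamma''M$. Hence $L_m(\hat\beta_n,t)\le\gamma''M$.

The series $\sum_ke^{-cM}$ converges for every $c>0$. Lemmas 3(ii) and 1(ii) therefore show that $G_m(\hat\beta_n)\le\gamma_1M$. As $G_m$ is nondecreasing along rays, it follows that $\|\hat\beta_n\|<\delta_0$.

Suppose that $\|\hat\beta_n\|\ge\delta$. Then $(n,\hat\beta_n)$ satisfies (11). Take $m'$ and $\beta'$ from Lemma 5, with $\varepsilon$ so small that $\beta'\in\mathcal K$. Put $t'=t_n(\beta')$, so that $t'\to u$ by Assertion 2. The set $\mathcal M$ is nonrandom and has bounded size. Lemmas 3(ii) and 1(ii), applied at its times, give
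$$L_{m'}(\hat\beta_n,t')-L_{m'}(\beta',t')\ge c_0M-o(M).$$

Next consider $I=(m',n]$. By (6), (12) and the Cauchy–Schwarz inequality,
$$|G_I(\hat\beta_n)-G_I(\beta')|\le C\sqrt\varepsilon\,M,\qquad\Delta^2\big((\hat\beta_n,t'),(\beta',t')\big)\le C\varepsilon M,$$
where $C$ does not depend on $\varepsilon$. There are at most $m^2$ possible intervals $I$. We apply Lemma 3(iii) to each of them, with $C_1M$ in place of $M$, with $\zeta=c_0/(4C_1)$ and with $A=3$. If $\varepsilon$ was chosen small enough, this and Lemma 1(ii) yield
$$|L_I(\hat\beta_n,t')-L_I(\beta',t')|\le c_0M/2 .$$
By (5) we get $S_n(\hat\beta_n)>S_n(\beta')$, a contradiction. Thus $\|\hat\beta_n\|<\delta$ for all large $n$, and we let $\delta\to0$ along a sequence. □

**Corollary 1.** Under Assumptions $\mathcal E$, each of the following conditions implies $\hat\beta_n\to\beta^0$ almost surely.

(i) $Q_n$ converges to a regular matrix.

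(ii) For some $b>0$,
$$\liminf_{n\to\infty}\frac1{\log n}\min_{\|v\|=1}\#\{i\le n:|x_i^{\mathrm T}v|\ge b\}>\frac\gamma{g_\infty}.\tag{13}$$

*Proof.* Under (i) we have $\|x_n\|^2=o(n)$. Moreover, for large $k$ the sum of $(x_i^{\mathrm T}v)^2$ over $2^k<i\le2^{k+1}$ is at least $c2^k$ for all unit vectors $v$. Hence the sum of $d(x_i^{\mathrm T}v)$ over these indices tends to infinity uniformly in $v$, and $\mathcal I=\infty$.

Under (ii), $J_n(\delta)$ is at least $g(b\delta)$ times the minimum in (13). Let $\delta\to\infty$. □

For normal errors the constant $\gamma/g_\infty$ is approximately $2.79$ for $\alpha=\frac14$ and $12.8$ for $\alpha=\frac12$.

## FAILURE OF STRONG CONSISTENCY AT THE THRESHOLD

The example works as follows. A long sequence of blocks of rows, each much larger than the preceding one, gives the errors many independent opportunities to pull the last coordinate of the estimator away from its true value. The displacement is tiny. Nevertheless, it causes the trimming of every row whose last coordinate is large enough. We arrange that this removes nearly all the information about the first coordinate, which is then decided by one small group of observations. The design offers so many of these groups in succession that one of them is misleading.

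The first lemma describes one sequence of blocks. Put $v_p=(0,\dots,0,1)^{\mathrm T}$.

**Lemma 6.** Let $0<\gamma_0<\gamma$. There are $a,q>0$ such that for every integer $m\ge0$ and every $\varepsilon>0$, all sufficiently large $N$ have the following property.

Let $\Lambda>0$, and let $U\subset(m,N]$ contain at most $(\gamma_0/g_\infty)\log N$ indices. Divide $(m,N]\setminus U$ into consecutive blocks of $b=\lceil q\log N\rceil$ indices, the last one possibly shorter. Suppose that $x_i=\Lambda N^{2l}v_p$ in the $l$th block. All other rows are arbitrary. Then with probability at least $1-\varepsilon$ there is $n\in(N/2,N]$ such that:

(i) $|t_n(\beta)-u|\le u/10$ whenever $G_n(\beta)\le2\sqrt N$;

(ii) if $\mathcal K$ contains the ball $\{\|\beta\|\le a/\Lambda\}$, then
$$G_n(\hat\beta_n)\le\sqrt N\qquad\text{and}\qquad N^{-3N}\le\Lambda\,|v_p^{\mathrm T}\hat\beta_n|\le1.\tag{14}$$

*Proof.* Take $\gamma_0<\gamma_1<\gamma_2<\gamma$. By (3) and symmetry there is $a>0$ for which $\psi(s)=\mathsf Ee^{-s\ell_u(e_1,a)}$ satisfies $\psi(1/\gamma_2)>1$. The function $\psi$ is convex, $\psi(0)=1$ and $\psi'(0)<0$. Hence $\psi(s_0)=1$ and $\mu:=\psi'(s_0)>0$ for some $s_0\in(0,1/\gamma_2)$. Choose $q$ and $\gamma_3$ with $\gamma_2<q\mu<\gamma_3<1/s_0$.

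Let $W$ be the sum of $\ell_u(e_i,a)$ over a complete block. Under the error density $e^{-s_0\ell_u(z,a)}f(z)$ the summands have mean $-\mu$. Denote the corresponding expectation by $\tilde{\mathsf E}$. For large $N$, the law of large numbers gives
$$P(W\le-\gamma_2\log N)\ge\tilde{\mathsf E}\big[e^{s_0W}I\{-\gamma_3\log N\le W\le-\gamma_2\log N\}\big]\ge\tfrac12N^{-s_0\gamma_3}.$$
Here $s_0\gamma_3<1$, and $(N/2,N]$ contains at least $N/(3b)$ complete blocks.

Fix a small $\eta\le u/10$. The probability of each of the following events tends to one, uniformly in $U$, in $\Lambda$ and in the unspecified rows.

(a) Some complete block in $(N/2,N]$ has $W\le-\gamma_2\log N$.

(b) $\sum_{i\in U}(u^2-e_i^2)_+\le\gamma_1\log N$.

(c) For all $n\le N$, all $\beta$ and all $|t-u|\le\eta$,
$$L_n(\beta,t)\ge\tfrac12G_n(\beta)-C\log N\qquad\text{and}\qquad L_{U\cap[1,n]}(\beta,t)\ge-\sqrt{\log N}.$$

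(d) $|t_n(\beta)-u|\le\eta$ whenever $n>N/2$ and $G_n(\beta)\le2\sqrt N$.

For (a) we use the independence of the blocks, for (b) Chebyshev's inequality, and for (d) Assertion 2. For (c) we use (10), noting that there are only $\mathcal O(\log N)$ different sets $U\cap[1,n]$.

Assume that all four events occur. Let the block in (a) be the $l$th one, and let $n$ be its last index. Then (i) holds. Put $\beta^\circ=a\Lambda^{-1}N^{-2l}v_p$. In the earlier blocks we have $|x_i^{\mathrm T}\beta^\circ|\le aN^{-2}$. Thus $G_n(\beta^\circ)=\mathcal O(\log N)$, and $t^\circ=t_n(\beta^\circ)$ is within $\eta$ of $u$. Since $\ell_t(z,\cdot)\le(t^2-z^2)_+$, inequality (5) gives
$$S_n(\beta^\circ)-S_n(0)\le L_n(\beta^\circ,t^\circ)\le4u^2m+(\gamma_1-\gamma_2+C\eta)\log N+o(1).$$
For small $\eta$ and large $N$ the right hand side is at most $-c\log N$. If $\beta^\circ\in\mathcal K$, a second application of (5) yields
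$$L_n(\hat\beta_n,t_n(0))\le-c\log N.\tag{15}$$

By (c), this implies $G_n(\hat\beta_n)\le2C\log N\le\sqrt N$. If $\Lambda|v_p^{\mathrm T}\hat\beta_n|>1$, the blocks alone would contribute at least $g(1)N/3$ to $G_n(\hat\beta_n)$, which is impossible. If $\Lambda|v_p^{\mathrm T}\hat\beta_n|<N^{-3N}$, then $|x_i^{\mathrm T}\hat\beta_n|\le N^{-N}$ in all blocks. By (c), the left hand side of (15) would then be at least $-4u^2m-\sqrt{\log N}-1$, which is also impossible. □

**Theorem 2.** Let Assumptions $\mathcal E$ hold and let $p\ge2$. There is a design, depending only on $p$, $f$ and $\alpha$, such that
$$\liminf_{n\to\infty}\frac{J_n(\delta)}{\log n}=\gamma\qquad\text{for every }\delta>0,\tag{16}$$
and such that for every $\beta^0$ and every $\mathcal K$ as in Definition 1
$$\limsup_{n\to\infty}\|\hat\beta_n-\beta^0\|\ge\operatorname{dist}(\beta^0,R^p\setminus\mathcal K)\qquad\text{almost surely.}\tag{17}$$
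For $\mathcal K=R^p$ the right hand side is understood to be infinite.

*Proof.* We divide the positive integers into consecutive *epochs*, and each epoch into consecutive *stages*. The stages are numbered $j=1,2,\dots$ across all epochs. Fix positive numbers $\gamma^{(j)}<\gamma$ increasing to $\gamma$. Fix also a sequence $\{\delta_k\}$ of positive rationals in which every positive rational occurs infinitely often.

There will be three kinds of rows: *support rows*, *probe rows* and *block rows*.

*Support rows.* An index $i$ in stage $j$ carries a support row if and only if the number of earlier support rows is at most $(\gamma^{(j)}/g_\infty)\log i-1$. Let $H(n)$ be the number of support rows up to $n$. In stage $j$ we have $H(n)\le(\gamma^{(j)}/g_\infty)\log n$. For large $n$, some index in $(n/2,n]$ therefore carries no support row. The rule applied to that index shows that
$$H(n)/\log n\to\gamma/g_\infty.\tag{18}$$
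The $l$th support row will be $l\,(1,b_l,\dots,b_l^{p-1})^{\mathrm T}$, where $b_1\ge1$ and $b_{l+1}\ge4p^2b_l$.

Let $\|\beta\|=\delta$ and consider the terms $|\beta_\iota|b_l^{\iota-1}$, $\iota=1,\dots,p$. The ratio of two given nonzero terms lies in $(1/(2p),2p)$ for at most one $l$. Hence, apart from at most $p^2$ values of $l$, the largest term is at least $2p$ times each of the others. For such $l$ the $l$th support row $x$ satisfies
$$|x^{\mathrm T}\beta|\ge l\delta/(2\sqrt p).\tag{19}$$
By (18) and (19), the lower limit in (16) is at least $\gamma$. Once (17) is proved, the equality follows from Theorem 1.

*The indices of the $k$th epoch.* Suppose that the earlier epochs occupy the indices up to $n_0$. Put $w=2n_0+1$ and $z=4uk$. In each stage of the new epoch, the first $w$ indices without a support row carry probe rows. Call the stage *misleading* if $|e_i-z|\le u/4$ for all these $w$ indices. This has the same positive probability in each stage of the epoch, and these events are independent. We give the epoch so many stages that at least one is misleading with probability at least $1-2^{-k}$.

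The lengths of the stages are chosen in their natural order. Let $m_j$ be the last probe index of stage $j$. Apply Lemma 6 with $\gamma_0=\gamma^{(j)}$, $m=m_j$ and $\varepsilon=2^{-j}$, and let $a_j$ be the corresponding value of $a$. The stage ends at an index $N_j$ which is large enough for that lemma and satisfies
$$g_\infty m_j+\gamma\log N_j\le\sqrt{N_j}.\tag{20}$$
The set $U$ consists of the support indices in $(m_j,N_j]$. The other indices of this interval carry block rows. None of these choices depends on the values of the rows.

Finally, choose $E$ so that with probability at least $1-2^{-k}$ all errors of the epoch satisfy $|e_i|\le E$.

*The rows of the $k$th epoch.* The probe rows of stage $j$ equal $(z/\delta_k,0,\dots,0,B_j)^{\mathrm T}$. The block rows are those of Lemma 6 with
$$\Lambda=\Lambda_j=\max\{k,\ ka_j,\ 4B_j/u\}.$$
Say that a row $x$ is *trimmed in stage $j$* if
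$$|x^{\mathrm T}\beta|>E+2u\qquad\text{whenever }\ \|\beta\|\le\delta_k+1\ \text{ and }\ |\beta_p|\ge N_j^{-3N_j}/\Lambda_j .$$
We choose the numbers $B_j\ge0$ *backwards*, starting from the last stage of the epoch. Each is taken so large that the probe rows of stage $j$ are trimmed in all later stages of the epoch. This is possible because the numbers $\Lambda_{j'}$ of those stages have already been fixed. Afterwards we choose the numbers $b_l$ so large that all support rows of the epoch are trimmed in all its stages. The design is now complete.

*The behaviour of the estimator.* By the Borel–Cantelli lemma, almost surely the following holds for all large $k$. The $k$th epoch contains a misleading stage, all its errors are bounded by $E$, and the conclusion of Lemma 6 holds in each of its stages.

Fix a positive rational $\delta<\operatorname{dist}(0,R^p\setminus\mathcal K)$ and take a large $k$ with $\delta_k=\delta$. Let $j$ be a misleading stage of this epoch, and let $n$ be the index given by Lemma 6. Since $a_j/\Lambda_j\le1/k$, the bounds (14) apply. We claim that
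$$\|\hat\beta_n\|>(1-1/k)\,\delta.\tag{21}$$

Suppose not, and put $\beta'=(\delta,0,\dots,0,v_p^{\mathrm T}\hat\beta_n)^{\mathrm T}$. By (14), $\|\beta'\|\le\delta+1/k$, so that $\beta'\in\mathcal K$. The two vectors have the same residuals at all block rows. By (14) and (20), $G_n(\beta')\le2\sqrt{N_j}$. Hence $t=t_n(\beta')$ is within $u/10$ of $u$.

We now examine the differences $\rho_t(r_i(\hat\beta_n))-\rho_t(r_i(\beta'))$ for $i\le n$.

- For the $n_0$ rows of earlier epochs the difference is at least $-t^2$.
- For the block rows of this epoch it is zero.
- For the support rows of this epoch and the probe rows of its earlier stages it is zero, because both residuals exceed $2u$ in absolute value.
- For the $w$ probe rows of stage $j$ we have $B_j|v_p^{\mathrm T}\hat\beta_n|\le u/4$. Therefore $|r_i(\beta')|\le u/2$, while $r_i(\hat\beta_n)\ge z/k-u/2>t$. The difference is at least $t^2-u^2/4\ge t^2/2$.

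By (5), $S_n(\hat\beta_n)-S_n(\beta')\ge(w/2-n_0)t^2>0$, a contradiction. Thus (21) holds for infinitely many $k$. Since $\delta$ was an arbitrary rational below the distance, (17) follows. □

**Remark 3.** By (18), (19) and Corollary 1, for this design the left hand side of (13) equals $\gamma/g_\infty$ for every $b$. So the constant in (13) is sharp as well. Only the almost sure convergence fails: (10) gives $G_n(\hat\beta_n)=\mathcal O_p(1)$, and hence in this example $\hat\beta_n\to\beta^0$ in probability.

**Corollary 2.** Let Assumptions $\mathcal E$ hold, let $p\ge2$, and let $\{R_i\}$ be any positive sequence tending to infinity. There is a design with $\|x_i\|\le R_i$ for which the smallest eigenvalue of $nQ_n$ tends to infinity and (17) holds. If $\mathsf Ee_1^2<\infty$, the ordinary least squares are strongly consistent for this design.

*Proof.* By (6) and (16), the smallest eigenvalue tends to infinity for the design of Theorem 2. Insert zero rows into that design, delaying each original row until the bound $\|x_i\|\le R_i$ is met.

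The inserted rows contribute nothing to $L$ or $G$, and (5) remains valid. They enter the preceding proofs only through event (d) of Lemma 6. The insertion can only increase the sample sizes concerned, so Assertion 2 gives the same bound for the probability of that event. Hence the proof of (17) is unchanged. The last statement is the theorem of [8]. □

It remains to treat one regressor, where the compact set does make a difference.

**Theorem 3.** Let Assumptions $\mathcal E$ hold and let $p=1$.

(i) If $\mathcal K$ is compact with $\beta^0$ in its interior and $\sum x_i^2=\infty$, then $\hat\beta_n\to\beta^0$ almost surely.

(ii) There is a design satisfying (16) such that for $\mathcal K=R$ we have $\limsup|\hat\beta_n|=\infty$ almost surely.

*Proof.* (i) The sums $D_n=\sum_{i\le n}d(x_i)$ tend to infinity. Let $n_k$ be the last index with $D_{n_k}\le2^k$. The functions $(i,x,z)\mapsto\ell_t(z,x\beta)I\{i\le n\}$, with $\beta\in\mathcal K$ and $t\in[u/2,2u]$, form a VC-subgraph class with the envelope $C\sqrt{d(x)}$. By Lemma A.1,
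$$\mathsf E\max_{n\le n_k}\,\sup_{\beta,t}|L_n(\beta,t)-\mathsf EL_n(\beta,t)|\le C2^{k/2}.$$
Since $\sum2^{-k/2}<\infty$, this maximum is $o(2^k)$ almost surely.

Fix $\delta>0$. For $n_{k-1}<n\le n_k$, $|\beta|\ge\delta$ and $t$ near $u$, Lemma 1 gives $\mathsf EL_n(\beta,t)\ge c2^k$. Hence, for large $n$, we have $L_n(\beta,t_n(0))>0$ for all $\beta\in\mathcal K$ with $|\beta|\ge\delta$. By Assertion 1, $|\hat\beta_n|<\delta$.

(ii) Use the stages and the support rows from the proof of Theorem 2, without epochs and probe rows. The $l$th support row now equals $l$, and $m_j$ is the end of the preceding stage. Put $\Lambda_j=N_j^{-3N_j}/j$. By Lemma 6 and the Borel–Cantelli lemma, almost surely every sufficiently late stage $j$ contains an index $n$ with $|\hat\beta_n|\ge j$. Relation (16) follows as before. □

The threshold found here is exact over the class of all nonrandom designs. The designs attaining it have no intercept, and their rows have extremely different sizes. We have not determined the threshold within narrower classes, such as regressors of polynomial growth. Corollary 2 shows only that, for $p\ge2$, the eigenvalue condition of [8] remains insufficient under every growth bound which tends to infinity.

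## APPENDIX

**Lemma A.1.** (van der Vaart and Wellner [12], Theorem 2.6.7; Pollard [10], Section 7) Let $\mathcal F$ be a VC-subgraph class with envelope $\Phi$. There is a constant $C$, depending only on its VC index, with the following two properties. For every finite measure $\mu$ with $0<\|\Phi\|_{L_2(\mu)}<\infty$ and every $\varepsilon\in(0,1)$, the class can be covered by at most $(C/\varepsilon)^C$ balls of $L_2(\mu)$ with radius $\varepsilon\|\Phi\|_{L_2(\mu)}$. If $\mathcal F$ is countable and $\xi_1,\dots,\xi_n$ are independent, not necessarily identically distributed, then
$$\mathsf E\sup_{\varphi\in\mathcal F}\Big|\sum_{i=1}^n[\varphi(\xi_i)-\mathsf E\varphi(\xi_i)]\Big|\le C\Big(\sum_{i=1}^n\mathsf E\Phi^2(\xi_i)\Big)^{1/2}.$$

**Remark A.1.** A class is VC-subgraph if its subgraphs are given by a fixed Boolean combination of polynomial inequalities of bounded degree ([12], Lemmas 2.6.15 and 2.6.17). This covers the classes used in Lemma 3, Lemma 5 and Theorem 3. Their VC indices are bounded in terms of $p$ alone.

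**Lemma A.2.** (Klein and Rio [7], Theorem 1.1) Let $\xi_1,\dots,\xi_n$ be independent. Consider a countable family of $n$-tuples $(\varphi_1,\dots,\varphi_n)$ of measurable functions with values in $[-1,1]$ and with $\mathsf E\varphi_i(\xi_i)=0$. Put $Z=\sup\sum_i\varphi_i(\xi_i)$ and $v=2\mathsf EZ+\sup\sum_i\mathsf E\varphi_i^2(\xi_i)$. Then for every $y>0$
$$P(Z\ge\mathsf EZ+y)\le\exp\Big\{-\frac y4\log\big(1+2\log(1+y/v)\big)\Big\}.$$
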